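# The Price of Perturbing Data Independently across Multiple Services under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under user-level local differential privacy (uLDP), the $K$ services that hold a user's data share one privacy budget $\epsilon$. Existing mechanisms split the budget in advance and perturb each service's data independently. We ask how much larger the budget must be for independent perturbation to match services that react to one another's reports. We consider pure privacy and finite domains, with public coins and no shared secrets. The answer consists of two sharp constants. With budget $\lambda\epsilon$ for any $\lambda>e$, independent perturbation reproduces every interactive one-user protocol exactly, with a success probability that does not depend on $K$. With any $\lambda>\kappa\approx2.485$, it matches the optimal mean squared error of every sum query up to a factor that does not depend on $K$, the query, or the number of users. Neither constant can be lowered. At equal budgets, the worst ratio between the two errors is $(1.869\ldots)^{K+o(K)}$, and counting the tuples of a join attains this rate.

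## 1. INTRODUCTION

A person's sensitive data is often spread over several services, and many useful statistics require a join. Local differential privacy (LDP) protects such data by perturbing it before collection. Xu, Ding, Wang and Zhou [18] introduced user-level LDP for this setting: everything released about a user, over all services, must satisfy a single guarantee $\epsilon$. Their mechanisms divide $\epsilon$ beforehand, and each service perturbs its own tuples without seeing the other reports.

The privacy definition permits more. A service could read the published reports before deciding what to send, or whether to send anything. In this paper, we determine *how much privacy budget this freedom is worth*.

**Example 1.1** (Join Size)**.** Each user has either $N-1$ or $N+1$ tuples in each of $K$ services, and these frequencies are sensitive. An analyst asks:

```
SELECT COUNT(*) FROM T1 JOIN ... JOIN TK ON UID.
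```

Let $N$ be a little larger than $2K/\epsilon$, and normalize the answer by $nN^K$, where $n$ is the number of users. If the services speak in turn, one bit each gives mean squared error $O(1/n)$, uniformly in $K$. For large $n$, every independent mechanism with the same budget is worse by a factor exponential in $K$.

**Challenge I (adaptive spending).** An interactive protocol may let *every* service risk a constant fraction of $\epsilon$, provided that only a few of them incur this loss in any one run. Reserving each service's worst-case loss would then cost $\Omega(K\epsilon)$. Simulating the services separately by rejection sampling preserves the budget, but succeeds with probability exponentially small in $K$.

**Challenge II (sharp constants).** A lower bound must cover all ways to split the budget, including uneven and randomized ones. An upper bound must compete with protocols that use arbitrarily many rounds.

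### Contributions and Solution Overview

We fix $\epsilon$ and compare interactive protocols of budget $\epsilon$ with independent mechanisms of budget $\lambda\epsilon$. Privacy is pure and domains are finite. Both sides may use public coins, and neither has shared secrets. Let $\beta\approx0.7968$ be the root in $(0,1)$ of $1-\beta=e^{-2\beta}$, and put
$$\kappa=1/\sqrt{\beta(1-\beta)}\approx2.485 .$$

• *Exact simulation has threshold $e$ (Theorem 8).* For $\lambda>e$, the analyst can turn a user's independent reports into an exactly distributed transcript of any interactive one-user protocol. The success probability does not depend on $K$ or on the data. For $1\le\lambda<e$, the best success probability that can be guaranteed is $e^{-\Theta(K)}$.

• *Aggregation has threshold $\kappa$ (Theorem 13).* For $\lambda>\kappa$, independence costs only a constant factor in mean squared error, for every sum query known at collection time. For $\lambda<\kappa$ the factor is unbounded. We find its exponent in $n$ and, for $\lambda\ge1$, its exponent in $K$.

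**Overview of the solution.** Every uLDP transcript has a likelihood that is the exponential of a sum of per-service terms. We estimate this exponential by sampling a few services and giving them the whole budget. Simulation needs a bounded nonnegative estimate, whereas aggregation needs only bounded variance. This difference produces the two thresholds.

**Organization.** Section 2 gives the model, and Section 3 gives two basic mechanisms. Sections 4 and 5 treat simulation and aggregation. Extensions and related work follow in Sections 6–7.

## 2. PRELIMINARIES

### 2.1 Data Model and Protocols

Each of $n$ users has a *record* $x=(x_1,\dots,x_K)$ in a finite domain $\mathbb D=\prod_i\mathbb D_i$. Here $x_i$ describes all her tuples in service $i$, including their number. It is known only to her *client* for that service.

In a *protocol*, clients publish messages. The public coins and earlier messages determine who speaks next and when to stop. A message may depend on this public history and on the speaker's input and private coins. Different clients have independent private coins. The *transcript* consists of the public coins and all messages. We take transcripts to be discrete and protocols to halt almost surely.

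**Definition 1** ($\epsilon$-uLDP, after [18])**.** A protocol is $\epsilon$-uLDP if replacing one user's entire record changes the probability of each transcript by a factor of at most $e^\epsilon$.

An *independent mechanism* is a protocol in which each client sends one message, determined by its input, its private coins and the public coins. In particular, the public coins may choose the budget split.

### 2.2 Analysis Tasks

**Definition 2** (Simulation)**.** A mechanism *simulates* a one-user protocol $\Pi$ with *yield* $c$ if some randomized post-processing of it outputs each transcript $z$ with probability $c\Pr[\Pi(x)=z]$, for every record $x$, and otherwise reports failure.

Let $c_K$ be the best yield of an independent $\lambda\epsilon$-uLDP mechanism, in the worst case over domains and one-user $\epsilon$-uLDP protocols with $K$ services.

A *sum query* $f:\mathbb D\to\mathbb R$ asks for $\frac1n\sum_u f(x^u)$. This covers every COUNT and SUM over a join on user id. The *error* of a protocol and estimator is their largest mean squared error over all databases. Write $\mathrm{MSE}^{\rm int}_\epsilon(f,n)$ for its infimum over $\epsilon$-uLDP protocols, which may revisit users freely. Write $\mathrm{MSE}^{\rm ind}_\epsilon(f,n)$ for its infimum over independent $\epsilon$-uLDP mechanisms. The price of independence is
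$$G(K,n)=\sup_{\mathbb D,\ f\text{ nonconstant}}\ \frac{\mathrm{MSE}^{\rm ind}_{\lambda\epsilon}(f,n)}{\mathrm{MSE}^{\rm int}_{\epsilon}(f,n)} .$$

### 2.3 Structure of Private Transcripts

A *score* is a function $\phi(x)=\sum_i w_ia_i(x_i)$, where $w$ is a probability vector and $|a_i|\le1$. The next two lemmas adapt standard facts (see [11]) to a shared budget.

**Lemma 3.** For every possible transcript $z$ of an $\epsilon$-uLDP protocol, there are $c(z)>0$ and scores $\phi_{z,u}$ with
$$\Pr[z\mid x^1,\dots,x^n]=c(z)\prod_u e^{\epsilon\phi_{z,u}(x^u)/2}.$$

**Proof:** By independence of private coins, this probability is a constant times $\prod_{u,i}g_{u,i}(x^u_i)$. Here $g_{u,i}$ is the probability that the client's coins are consistent with $z$. Privacy makes all these factors positive.

Fix $u$, and let $\delta_i$ be the length of the range of $\ln g_{u,i}$. Comparing the record that maximizes every factor with the record that minimizes every factor gives $\sum_i\delta_i\le\epsilon$. Choose a probability vector with $\epsilon w_i\ge\delta_i$. Then $\ln g_{u,i}$ minus the midpoint of its range equals $\epsilon w_ia_i/2$ with $|a_i|\le1$. □

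**Lemma 4.** Consider an independent $b$-uLDP mechanism on $\{\pm1\}^K$, and fix its public coins. A user's messages are a post-processing of independent bits $y_i\in\{\pm1\}$ with $\mathbf E y_i=\theta_ix_i$, where $\theta_i\ge0$ and $\sum_i\theta_i\le b/2$.

**Proof:** Let $\epsilon_i$ be the smallest LDP parameter of client $i$. Inputs and outputs can be chosen separately for each client, so $\sum_i\epsilon_i\le b$. Put $\theta_i=\tanh(\epsilon_i/2)$; the case $\theta_i=0$ is trivial. The client's two output distributions satisfy $|R_+-R_-|\le\theta_i(R_++R_-)$. Thus $\frac12(R_++R_-)+\frac{y_i}{2\theta_i}(R_+-R_-)$ is a distribution, and its average over $y_i$ is $R_{x_i}$. □

The two thresholds enter through the inequalities
$$\max(1,s)\le e^{s/e},\qquad \sqrt{1+s^2}\le e^{s/\kappa}\qquad(s\ge0).\tag{1}$$
The left sides are the $L^1$ and $L^2$ norms of $1+sy$ for a uniform sign $y$. The first inequality follows from $\ln s\le s/e$. For the second, note that $\ln(1+s^2)/(2s)$ tends to zero at $0$ and at $\infty$. At a critical point, $t=s^2/(1+s^2)$ satisfies $-\ln(1-t)=2t$. Hence $t=\beta$, and the maximum is $s/(1+s^2)=1/\kappa$.

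**Notations.** We write $b=\lambda\epsilon$, $\rho=\kappa/\lambda$, $\psi(\rho)=\ln\rho-1+1/\rho$, and $y_S=\prod_{i\in S}y_i$. For a score $\phi$, we write $v=\epsilon\phi(x)/2$. For a one-user estimator $Y$, we write $\|Y\|_2=\max_x\mathbf E[Y^2\mid x]^{1/2}$.

## 3. BUILDING BLOCKS

### 3.1 An Interactive Protocol: Relay

Fix $\gamma\in(0,1)$. Set $N=\lceil\coth((1-\gamma)\epsilon/2K)\rceil$ and $\sigma=\tanh(\gamma\epsilon/2)$. Then
$$K/N\le(1-\gamma)\epsilon/2,\qquad K/N\to(1-\gamma)\epsilon/2\quad(K\to\infty).\tag{2}$$
Suppose the user has $N+x_i$ tuples in service $i$, where $x_i=\pm1$. Her contribution to the normalized join size is
$$f_K(x)=\prod_i(1+x_i/N)\in(0,e^{\epsilon/2}].$$

In Relay, the clients speak in order. Client $i$ says "stop" with probability $(1-\sigma x_i)/(\sigma N+1)$, and "go" otherwise. The protocol ends at the first "stop".

**Lemma 5.** Relay is $\epsilon$-uLDP. All $K$ clients say "go" with probability $qf_K(x)$, where $q$ does not depend on $x$ and $q\ge q_0:=e^{-\epsilon/2\sigma}$.

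**Proof:** A "go" has probability $\frac{\sigma N}{\sigma N+1}(1+x_i/N)$, so its likelihood ratio is at most $e^{(1-\gamma)\epsilon/K}$. A "stop" has likelihood ratio at most $e^{\gamma\epsilon}$ and occurs at most once. Finally, $q=(1+1/(\sigma N))^{-K}\ge q_0$ by (2). □

### 3.2 An Independent Mechanism: Sample-and-Perturb

Given a score $\phi$ and $m\ge1$, the mechanism $\mathcal R_m$ publicly draws services $i_1,\dots,i_m$ independently from $w$. For each $j$, client $i_j$ sends a fresh bit $y_j\in\{\pm1\}$ with mean $\tanh(b/2m)\,a_{i_j}(x_{i_j})$. Each bit costs $b/m$, so $\mathcal R_m$ is an independent $b$-uLDP mechanism.

Put $r_m=\frac\epsilon2\coth(b/2m)$. Given $x$, and averaging over the sampled services, the variables $r_my_j$ are independent with mean $v$. Since $\coth t\le1/t+t/3$,
$$r_m\le\frac m\lambda\Big(1+\frac{b^2}{12m^2}\Big).\tag{3}$$

**Signed estimator.** Let $g(v)=\sum_kg_kv^k$, and suppose $\|g\|:=|g_0|+\sum_{k\ge1}|g_k|r_k^k$ is finite. Publicly draw $m$ with probability proportional to the $m$-th term of this sum, and run $\mathcal R_m$ (nothing is sent if $m=0$). Then
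$$Y_g=\|g\|\,\mathrm{sgn}(g_m)\,y_1\cdots y_m$$
has mean $g(v)$ and absolute value $\|g\|$.

## 4. EXACT SIMULATION

### 4.1 Rejection-Sampling Baseline

A *weight* for a score is an unbiased estimator of $e^v$ computed from an independent $b$-uLDP mechanism for one user. The following reduction is the rejection-sampling method of [12, 3].

**Lemma 6.** If every score has a weight with values in $[0,B]$, then $c_K\ge e^{-\epsilon/2}/B$.

**Proof:** Fix a reference record $x^0$, and publicly draw $z\sim\Pi(x^0)$. Obtain a weight $Y$ for the score $\phi_z$ of Lemma 3, and put $Y'=Ye^{-\epsilon\phi_z(x^0)/2}$. Then
$$\mathbf E[Y'\mid x,z]=\Pr[\Pi(x)=z]/\Pr[\Pi(x^0)=z].\tag{4}$$
Output $z$ with probability $Y'e^{-\epsilon/2}/B\le1$. □

For a baseline, put $t_i=\epsilon w_i/2$, and let client $i$ send a bit that equals 1 with probability $e^{t_ia_i}/(2\cosh t_i)$. This costs $2t_i$. The indicator that all bits equal 1, multiplied by $\prod_i2\cosh t_i$, is a weight. Therefore
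$$c_K\ge2^{-K}e^{-\epsilon}\qquad(\lambda\ge1).\tag{5}$$

### 4.2 Weights that Do Not Grow with $K$

For $\lambda>e$, the signed estimator of $e^v$ is bounded, but it can be negative. We repair this with an identity of Jensen [9] (see also [8, §5.4]): for $0\le t<1$,
$$\sum_{m\ge0}\frac{(v+mt)^m}{m!}e^{-mt}=\frac{e^v}{1-t}.$$
Taking $t=2/3$ gives
$$e^v=\frac13+\sum_{m\ge1}\pi_m\Big(1+\frac{3v}{2m}\Big)^m,\qquad \pi_m=\frac{(2m/3)^me^{-2m/3}}{3\,m!}.\tag{6}$$
We estimate finitely many terms by nonnegative products. The constant $1/3$ absorbs the signed estimator of the remainder.

**Lemma 7.** For every $\lambda>e$ there is $B=B(\lambda)$ such that every score has a weight with values in $[0,B^{\lceil\epsilon\rceil}]$.

**Proof:** Budget may be left unused, so assume $\lambda\le3$. First let $\epsilon\le1$. By (3),
$$r_m\le\bar r_m:=\frac m\lambda\Big(1+\frac3{4m^2}\Big)<\frac{2m}3 .$$
Moreover, $\sum_k\bar r_k^k/k!<\infty$, because $k^k/k!\le e^k$ and $\lambda>e$.

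Let $g^{(M)}(v)$ be the sum of the terms of (6) with $m>M$. Every term of (6) has nonnegative coefficients. Hence the coefficient of $v^k$ in $g^{(M)}$ lies in $[0,1/k!]$ and tends to zero as $M\to\infty$. By dominated convergence, some $M=M(\lambda)$ gives $\|g^{(M)}\|\le1/3$ for all $\epsilon\le1$.

Publicly draw $J$ uniformly from $\{0,\dots,M\}$. If $J=0$, set $Y=(M+1)(\frac13+Y_{g^{(M)}})$. Otherwise run $\mathcal R_J$ and set
$$Y=(M+1)\,\pi_J\prod_{j=1}^J\Big(1+\frac{3r_Jy_j}{2J}\Big).$$
Each factor of the product lies in $[0,2]$. So $0\le Y\le B:=(M+1)2^M$, and $\mathbf EY=e^v$ by (6).

For general $\epsilon$, multiply $\lceil\epsilon\rceil$ independent weights, each built for the parameter $\epsilon/\lceil\epsilon\rceil$. □

### 4.3 The Threshold

**Theorem 8.** Fix $\epsilon>0$.

(a) If $\lambda>e$, then $c_K\ge c^{\lceil\epsilon\rceil}$ for all $K$, where $c>0$ depends only on $\lambda$.

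(b) If $1\le\lambda<e$, then $c_K=e^{-\Theta(K)}$ as $K\to\infty$.

**Proof:** Lemmas 6 and 7 give (a), and (5) gives the lower bound in (b).

Suppose Relay is simulated with yield $c$, and consider the event that the output is the all-"go" transcript. By Lemmas 4 and 5, for all $x\in\{\pm1\}^K$,
$$cq\prod_i(1+x_i/N)=\mathbf E_\omega\sum_{y\in\{\pm1\}^K}A_\omega(y)\prod_i\frac{1+\theta_i(\omega)x_iy_i}2 .$$
Here $\omega$ denotes the public coins and $0\le A_\omega\le1$. Both sides are multilinear polynomials in $x$, so they agree on all of $\mathbb R^K$. Evaluating at $x=(s,\dots,s)$ with $s>0$, and using (1), gives
$$cq_0(1+s/N)^K\le\mathbf E_\omega\prod_i\max(1,s\theta_i)\le e^{sb/2e}.$$
Take $s=2Kt/\epsilon$. By (2),
$$\frac{\ln c}K\le\frac{\lambda t}e-\ln\big(1+(1-\gamma)t\big)+o(1).$$
Choose $\gamma$ with $1-\gamma>\lambda/e$. For a small enough fixed $t>0$, the right side has a negative limit. □

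**Remarks.** Away from the threshold, the yield is substantial. Let $\lambda=4$ and $\epsilon\le1$. Each $r_k$ is largest at $\epsilon=1$. There the first seven terms of $\|e^v-1\|$ sum to less than $0.962$, and (3) with Stirling's bound shows that the rest sum to less than $0.024$. So $1+Y_{e^v-1}$ is a weight in $[0,2]$, and the yield exceeds $0.3$ for every $K$.

## 5. JOINT AGGREGATION

### 5.1 Low-Variance Weights

The signed estimator uses $k$ bits to estimate $v^k$. When only variance matters, it is better to collect about $k/\beta$ noisier bits and average over their $k$-subsets. For $1\le k\le m$, run $\mathcal R_m$ and form the U-statistic
$$U_{k,m}=r_m^k\binom mk^{-1}\sum_{|S|=k}y_S .$$
Its mean is $v^k$. For $k=0$ we use the constant 1.

**Lemma 9.** With $C_b=e^{b/4+b^2/12}$,
$$\|U_{k,m}\|_2\le C_b\,(m/\lambda)^k\binom mk^{-1/2}.$$
If $|k-\beta m|\le1$, then $m^k\binom mk^{-1/2}\le C\,k!\,\kappa^k$ for an absolute constant $C$.

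**Proof:** Given the record and the sampled services, the density of $y$ relative to the uniform distribution is at most $(1+\tanh(b/2m))^m\le e^{b/2}$. Under the uniform distribution the $y_S$ are orthonormal. Together with (3), this gives the first bound.

For the second, Stirling's formula gives
$$\frac{m^{2k}}{k!^2\binom mk}=O(k^{-1/2})\,e^{kF(k/m)},\qquad F(t)=2-\ln t+\frac{1-t}t\ln(1-t).$$
Here $k/m=\beta+O(1/k)$, the function $F$ is smooth near $\beta$, and $F(\beta)=2\beta-\ln\beta=2\ln\kappa$. □

We combine estimators by *mixing*. Suppose $\|Y_k\|_2\le s_k$ and $s=\sum_k s_k<\infty$. Publicly choose $k$ with probability $s_k/s$, and output $sY_k/s_k$. The result has mean $\sum_k\mathbf EY_k$ and norm at most $s$. Only one mechanism runs, so the budget does not increase.

**Lemma 10.** Fix $\epsilon$ and $\lambda$. For every score there is an independent $b$-uLDP estimator $Y$ of $e^v$, with bias at most $n^{-1/2}$ and $\|Y\|_2^2\le W$, where:

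(a) if $\lambda>\kappa$, then $Y$ is unbiased and $W=O(C_b^2/(1-\rho)^2)$;

(b) if $\lambda<\kappa$, then $W=n^{(\ln\rho+o(1))/\ln\ln n}$, uniformly in $K$;

(c) if $1\le\lambda<\kappa$, one may instead take $Y$ unbiased with $W=e^{(2\psi(\rho)+o(1))K}$.

**Proof:** (a) Mix the estimators $U_{k,\lceil k/\beta\rceil}/k!$ over all $k$. By Lemma 9, their norms are $O(C_b\rho^k)$.

(b) Mix only over $k\le L$, where $L$ is least with $e^{\epsilon/2}(\epsilon/2)^{L+1}/(L+1)!\le n^{-1/2}$. Taylor's theorem bounds the bias. We have $L=(\frac12+o(1))\ln n/\ln\ln n$ and $W=O(\rho^{2L})$.

(c) Write $e^{\epsilon w_ia_i/2}=\cosh(\epsilon w_i/2)(1+d_i(x_i))$, where $|d_i|\le\tanh(\epsilon w_i/2)$. The cosh factors multiply to at most $e^{\epsilon/2}$, so it suffices to estimate $\prod_i(1+d_i)$.

Fix $\gamma\in(0,1/3)$ and an integer $\ell$. Put $\lambda'=(1-\gamma)\lambda$ and $\rho'=\kappa/\lambda'$. Sort the services by decreasing $w_i$, and cut them into blocks of size $\ell$, padding with dummy services of weight zero. We estimate each block's product with separate coins and multiply the results.

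In the first block, each client spends $\gamma b/\ell$ on one bit with mean proportional to $d_i$. This gives an unbiased estimator of the block's product whose norm is bounded independently of $K$.

For each later block, let $\epsilon'=\ell\epsilon\max w_i$, with the maximum over that block, and give it budget $b'=\lambda'\epsilon'$. Blocks with $\epsilon'=0$ contribute the constant 1. The largest weight in a block is at most the average weight in the preceding block. So the values $\epsilon'$ sum to at most $\epsilon$, and the total budget is at most $b$.

Within such a block, write $d_i=\epsilon'a_i'/(2\ell)$ with $|a_i'|\le1$. Form $U_{k,m}$ with parameters $\epsilon',\lambda'$ and functions $a_i'$, but sample the $m$ services uniformly *without* replacement. The proof of Lemma 9 still applies. With $m_k=\min(\ell,\lceil k/\beta\rceil)$,
$$\prod_{i\in\text{block}}(1+d_i)=\sum_{k=0}^\ell\binom\ell k\ell^{-k}\,\mathbf EU_{k,m_k}.$$
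Mixing gives norm at most $C_{b'}\sum_ks_k$, where $s_0=1$ and
$$s_k=\binom\ell k\ell^{-k}(m_k/\lambda')^k\binom{m_k}k^{-1/2}.$$
For $1\le k\le\lceil\beta\ell\rceil$, Lemma 9 gives
$$s_k\le C\frac{\ell!\,\rho'^k}{(\ell-k)!\,\ell^k}=C\frac{\ell!\,\rho'^\ell}{\ell^\ell}\cdot\frac{(\ell/\rho')^{\ell-k}}{(\ell-k)!}\le C\frac{\ell!\,\rho'^\ell}{\ell^\ell}e^{\ell/\rho'}=O(\ell)\,e^{\ell\psi(\rho')}.$$
For $k\ge\lceil\beta\ell\rceil$, we have $s_k=\binom\ell k^{1/2}\lambda'^{-k}$. These terms decrease, since $\sqrt{(1-\beta)/\beta}<2/3\le\lambda'$.

Thus each of the at most $K/\ell$ later blocks has norm at most $C_{b'}O(\ell^2)e^{\ell\psi(\rho')}$. Also $\prod C_{b'}\le C_b$. It follows that
$$\limsup_{K\to\infty}K^{-1}\ln W\le2\psi(\rho')+O(\ln\ell/\ell).$$
Let $\ell\to\infty$ and $\gamma\to0$. □

### 5.2 From Interactive Protocols to Weights

We use Le Cam's two-point method in the following form. Suppose an estimator has error $M$ for $f$, and put $R=\max f-\min f$. Suppose that the transcripts under i.i.d. records from $P$ and from $Q$ have KL divergence at most $1/8$. Then
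$$2M+\frac{R^2}{2n}\ge\frac3{16}(\mathbf E_Pf-\mathbf E_Qf)^2.\tag{7}$$
Indeed, the left side bounds the mean squared error for the population mean under either distribution. By Pinsker's inequality the total variation distance is at most $1/4$. So these two errors sum to at least $\frac38(\mathbf E_Pf-\mathbf E_Qf)^2$.

**Lemma 11.** Suppose an $\epsilon$-uLDP protocol answers a nonconstant $f$ with error $M$, and put $D=10e^\epsilon\sqrt M$. Then
$$f=c_0+Dh+D\sqrt n\,g,$$
where $c_0$ is a constant, $|h|\le1$, and $g$ is a finite convex combination of functions $\pm e^{\epsilon\phi/2}$ with $\phi$ a score.

**Proof:** First draw each record uniformly from one maximizer and one minimizer of $f$. By Lemma 3, the records are independent given the transcript, with posterior odds in $[e^{-\epsilon},e^\epsilon]$. The posterior variance of the answer is therefore at least $R^2e^{-\epsilon}/(4n)$, and so is $M$. Hence the left side of (7) is at most $4e^\epsilon M$.

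The functions of the claimed form make up a closed convex set, because the set of scores is compact. Suppose $f$ lies outside it. Separation gives a nonzero $\mu\in\mathbb R^{\mathbb D}$ with $\sum_x\mu(x)=0$ and
$$\langle\mu,f\rangle>D\Big(\|\mu\|_1+\sqrt n\max_\phi|\langle\mu,e^{\epsilon\phi/2}\rangle|\Big).$$
Scale $\mu$ so that the bracket equals $e^{-\epsilon/2}/2$. Then $\mu=P-Q$ for two distributions $P,Q$. Since $e^{\epsilon\phi/2}\ge e^{-\epsilon/2}$, every score satisfies
$$\Big|\ln\frac{\mathbf E_Pe^{\epsilon\phi/2}}{\mathbf E_Qe^{\epsilon\phi/2}}\Big|\le\frac1{2\sqrt n}.$$

By Lemma 3, the log-likelihood ratio of a transcript under $P^n$ and $Q^n$ is $\sum_uL_u(z)$, where each $L_u$ is such a logarithm. Moreover, $e^{-L_u}$ is the likelihood ratio for switching only user $u$ from $P$ to $Q$. Thus $\mathbf Ee^{-L_u}=1$ under $P^n$, and Hoeffding's lemma gives $\mathbf EL_u\le1/(8n)$. The KL divergence is therefore at most $1/8$. Now (7) yields
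$$4e^\epsilon M\ge\tfrac3{64}e^{-\epsilon}D^2>4e^\epsilon M,$$
a contradiction. □

This decomposition gives an independent mechanism. For each user $u$, publicly draw one term of $g$ according to its coefficient, and let $\xi_u$ be its sign. Obtain the estimator $Y_u$ of Lemma 10 for its score, using fresh coins for each user. Output
$$c_0+\frac D{\sqrt n}\sum_u\xi_uY_u .$$
On every database, the bias is at most $2D$ and the variance is at most $D^2W$. Hence
$$G(K,n)\le100e^{2\epsilon}(4+W).\tag{8}$$

### 5.3 A Lower Bound from Join Sizes

**Lemma 12.** Let $\gamma$ and $N$ be as in Section 3.1. Suppose $1\le k\le K$ and $2^K(2k\kappa/eb)^k\le\sqrt n$. Then the query $f_K$ shows that
$$G(K,n)\ge\frac{C_1A^2}{k^2}-C_2,\qquad A=\frac{K!}{(K-k)!}\Big(\frac{2\kappa}{bN}\Big)^k,$$
where $C_1,C_2>0$ depend only on $\epsilon$ and $\gamma$.

**Proof:** Run Relay on every user, and divide the fraction of all-"go" transcripts by $q$. This estimator is unbiased, so $\mathrm{MSE}^{\rm int}_\epsilon(f_K,n)\le e^{\epsilon/2}/(q_0n)$.

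For independent mechanisms, let $Q$ be uniform on $\{\pm1\}^K$, and put
$$P(x)=2^{-K}\Big(1+\eta\sum_{|S|=k}x_S\Big),\qquad\eta=\frac1{3\sqrt n}\Big(\frac{2k\kappa}{eb}\Big)^k.$$
The hypothesis makes $P$ a distribution. Fix the public coins. The bits of Lemma 4 are uniform under $Q$, and have density $1+\eta\sum_{|S|=k}\theta_Sy_S$ under $P$. By (1), for any $t>0$ their $\chi^2$-divergence is
$$\eta^2\sum_{|S|=k}\theta_S^2\le\eta^2t^{-2k}\prod_i(1+t^2\theta_i^2)\le\eta^2t^{-2k}e^{tb/\kappa}.$$
At $t=2k\kappa/b$, the last expression equals $1/(9n)$. So the whole transcript has KL divergence at most $1/9$. Since $k!\le ek(k/e)^k$,
$$\mathbf E_Pf_K-\mathbf E_Qf_K=\eta\binom KkN^{-k}\ge\frac A{3ek\sqrt n}.$$
Now (7), with $R\le e^{\epsilon/2}$, gives
$$\mathrm{MSE}^{\rm ind}_b(f_K,n)\ge\frac{A^2}{96e^2k^2n}-\frac{e^\epsilon}{4n}.$$
Divide by the interactive bound. □

### 5.4 The Threshold

**Theorem 13.** Fix $\epsilon,\lambda>0$, and let $\rho=\kappa/\lambda$.

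(a) If $\lambda>\kappa$, then $\sup_{K,n}G(K,n)<\infty$. For $\epsilon\le1$, the bound depends only on $\lambda$.

(b) If $\lambda<\kappa$, then $\sup_KG(K,n)=n^{(\ln\rho+o(1))/\ln\ln n}$ as $n\to\infty$.

(c) If $1\le\lambda<\kappa$, then $\sup_nG(K,n)=\big(\rho\,e^{1/\rho-1}\big)^{2K+o(K)}$ as $K\to\infty$.

**Proof:** All upper bounds follow from (8) and Lemma 10. For the lower bounds, fix a small $\gamma>0$. By (2), $2\kappa K/(bN)$ tends to $\tilde\rho:=(1-\gamma)\rho>1$.

For (b), take $k=\lfloor(1-\gamma)\ln n/(2\ln\ln n)\rfloor$ and $K=\lceil k/\gamma\rceil$. Then $2^K(2k\kappa/eb)^k=n^{(1-\gamma)/2+o(1)}$, so Lemma 12 applies for large $n$. Since $K!/(K-k)!\ge((1-\gamma)K)^k$, we have $A\ge((1-\gamma)\tilde\rho-o(1))^k$.

For (c), take $k=\lfloor(1-1/\tilde\rho)K\rfloor$, and take $n$ large enough for Lemma 12. Stirling's formula gives $A=e^{(\psi(\tilde\rho)+o(1))K}$.

In both cases, let $\gamma\to0$. □

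**Remarks.** At equal budgets, the two rates are $n^{(0.910\ldots+o(1))/\ln\ln n}$ and $(1.869\ldots)^{K+o(K)}$. For $\kappa<\lambda<e$, independent perturbation is within a constant factor of optimal for every sum query, although its yield for simulating Relay (with small $\gamma$) is exponentially small.

## 6. EXTENSIONS AND DISCUSSION

### 6.1 Query-Independent Collection

The collection in [18] takes place before the queries are known. Above $\kappa$, this feature can be kept for protocols that handle each user separately.

**Corollary 14.** Let $\lambda>\kappa$, and let $\Pi$ be a one-user $\epsilon$-uLDP protocol. There is a single independent $\lambda\epsilon$-uLDP mechanism with the following property. Every finite-variance statistic $h$ of $\Pi$ has a counterpart with the same mean, and at most $e^{2\epsilon}W$ times the variance, at every record. Here $W$ is as in Lemma 10(a).

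**Proof:** Draw $z$ and $Y'$ as in Lemma 6, using the weights of Lemma 10(a). Put $\bar h=\mathbf Eh(\Pi(x^0))$. By (4), $\bar h+Y'(h(z)-\bar h)$ has the required mean. Its variance is at most $e^\epsilon W\,\mathrm{Var}\,h(\Pi(x^0))$. Privacy gives $\mathrm{Var}\,h(\Pi(x^0))\le e^\epsilon\,\mathrm{Var}\,h(\Pi(x))$. □

### 6.2 Conjunctions over Many Services

The error bound in [18] for a conjunction over $K$ services contains the factor $(K/\epsilon)^{2K}$. When the predicates are known and constant accuracy suffices, far fewer users are needed.

**Corollary 15.** Fix $\epsilon$ and $0<\alpha\le e^{-\epsilon}/60$. Let $f$ be a conjunction of $K$ nonconstant predicates, one per service. The number of users needed for error $\alpha^2$ under $\epsilon$-uLDP is $K^{\Theta(\sqrt K)}$, with or without interaction.

**Proof:** Let $\phi$ be the average of the $\pm1$ truth values, and let $T_d$ be the Chebyshev polynomial. For some $d=O(\sqrt K)$, the polynomial $T_d(\phi+2/K)/T_d(1+2/K)$ is within $\alpha/2$ of $f$. Its coefficients have absolute sum $e^{O(d)}$. Its signed estimator with $\lambda=1$ therefore has magnitude $d^{O(d)}$, and averaging gives the upper bound.

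For the lower bound, restrict each service to one satisfying and one violating value, so that scores are affine in $K$ bits. Lemma 11 applies with $D\le1/6$. Truncating its exponentials gives a degree-$d$ polynomial within
$$\tfrac16+\tfrac16\sqrt n\,e^{\epsilon/2}(\epsilon/2)^{d+1}/(d+1)!$$
of AND. Approximating AND within $1/3$ requires degree $\Omega(\sqrt K)$ [14]. Hence $n\ge K^{\Omega(\sqrt K)}$. □

### 6.3 Scope of the Model

Our constructions need public coins to choose which services report. Our lower bounds need the absence of shared secrets. With a key hidden from the analyst, a user's clients could reveal the output of any finite-precision joint randomizer in one round [6]. We do not determine whether the losses stay bounded at the endpoints, $\lambda=e$ for simulation and $\lambda=\kappa$ for aggregation.

## 7. RELATED WORK

**Joint analysis in LDP.** The shared-budget model and the join queries come from Xu et al. [18]. Amorino and Gloter [1] obtain minimax rates when each component of a record has its own channel and a fixed budget. Their channels may depend on earlier users, but not on the same user's other reports. Liu and Li [13] study re-identification from independent releases by several silos.

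**The role of interaction.** The closest result is that of Kairouz, Oh and Viswanath [11]. When each party holds one bit and has its own fixed budget, they show that non-interactive randomized response is optimal. Our results show that this fails for a shared budget, even on bits, and they identify the extra budget that compensates.

Joseph, Mao, Neel and Roth [10] reduce full to sequential interaction when one client holds a whole record. Their overhead grows with the ratio between the sum of per-message budgets and the actual guarantee. For Relay with fixed $\gamma$, that ratio is linear in $K$. Auddy, Cai and Chakraborty [2] show a dimension-dependent gain from interaction in regression, for two servers that each hold columns of the entire database. To our knowledge, no earlier work gives a budget factor independent of $K$ for removing interaction among services.

**Techniques.** Relay uses the stopping idea of the sparse vector technique [5]. Rejection sampling of local randomizers appears in [12, 3]. Estimating powers by products of independent private reports is used in [17], and Chebyshev approximation of private conjunctions in [16, 17]. Lemma 11 follows the duality between two-point bounds and linear estimators [4, 15]. Its treatment of full interaction is related to the testing bounds of [10]. The block rounding in Lemma 10(c) is the linear grouping of [7].

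## 8. CONCLUSION

We measured, in privacy budget, the cost of perturbing each service's data independently under pure user-level LDP with public coins. The sharp factor is $e$ for exact simulation with constant yield, and $\kappa\approx2.485$ for answering sum queries within a constant factor of the optimal error. Sampling a few services achieves every larger factor, and a relay protocol for join sizes rules out every smaller one.
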